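\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\DeclareMathOperator{\sign}{sign}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{\LARGE \bf
A Phase-Lead Proof of Harmonic-Balance Chattering Reduction by Dynamic Sliding Manifolds
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
N\"other, Watermann and Reger showed that, for an integrator behind a critically damped second-order actuator with unknown time constant $\tau$, a dynamic sliding manifold can lower the chattering amplitudes predicted by harmonic balance. We give a short proof. The balance is written as one complex equation: its argument bounds the amplitude of the sliding variable, and its modulus bounds that of the state. No limit is taken and neither amplitude has to be computed. Every stable first-order lead manifold lowers the first amplitude for all $\tau>0$. At unchanged switching gain, it lowers the second whenever $b\tau\le2$, where $b$ is the decay rate of the sliding motion.
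\end{abstract}

\section{Introduction}
In sliding mode control (SMC), actuator dynamics that were ignored in the design can replace the ideal sliding motion by an oscillation, called chattering~\cite{shtessel2014,boiko2005}. Its amplitude and frequency are commonly estimated by harmonic balance (HB)~\cite{gelb1968,shtessel1996}. An integrator with a critically damped actuator is a standard test case, on which HB has been used to compare discontinuous and continuous controllers~\cite{perez2019,martinez2020}.
The oscillation can also be influenced by linear filters. Compensating a relay loop in this way is a classical idea~\cite{gelb1968}, developed for SMC in~\cite{boiko2007}. A filter that is built into the sliding variable gives a dynamic sliding manifold (DSM), as introduced in~\cite{young1993}.

For the test case above, N\"other, Watermann and Reger~\cite{noether2026} proved that a DSM can achieve smaller HB amplitudes than the static sliding manifold (SSM), both for the sliding variable and for the state. They derive three transfer functions, let the DSM tend to the boundary of its stability region, and compute and compare the limiting amplitudes. The conclusion then holds sufficiently close to that boundary.

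In this note, we prove both theorems of~\cite{noether2026} without these computations. The model and the family of manifolds are theirs, and the use of phase lead is classical. Our contribution is a form of the HB equation in which the two comparisons can be read off from the argument and the modulus. It also replaces ``sufficiently close'' by the explicit condition $b\tau\le2$ for the state, and removes it for the sliding variable. As in~\cite{noether2026}, all amplitudes are those defined by HB; we make no assertion about exact periodic solutions.

Section~\ref{sec:problem} states the problem and derives the balance equation. Section~\ref{sec:static} solves it for the SSM, and Section~\ref{sec:dynamic} contains the two theorems. An example and a conclusion follow in Sections~\ref{sec:example} and~\ref{sec:conclusion}.

\section{Problem Statement}\label{sec:problem}
The scalar plant and its actuator are
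\begin{align}
  \dot x=u,\qquad \tau^2\ddot u+2\tau\dot u+u=u_\mathrm{a}, \label{eq:plant}
\end{align}
where $\tau>0$ is unknown. The sliding variable is given by
\begin{align}
  \dot z=fz+gx,\qquad \sigma=hz+lx, \label{eq:manifold}
\end{align}
with real design parameters; we take $l>0$. The SSM is the case $h=0$, $l=1$. The control
\begin{align}
  u_\mathrm{a}=-l^{-1}\bigl(K\sign(\sigma)+h(fz+gx)\bigr),\quad K>0, \label{eq:control}
\end{align}
would enforce $\dot\sigma=-K\sign(\sigma)$ if the actuator were absent. With the actuator, substituting \eqref{eq:control} into \eqref{eq:plant} and using $\dot\sigma=h\dot z+l\dot x$ gives
\begin{align}
  K\sign(\sigma)+\dot\sigma=-l\,(2\tau\ddot x+\tau^2\dddot x). \label{eq:loop}
\end{align}

The HB method looks for sinusoidal signals, here
\begin{align*}
  x=\hat x\sin(\omega t),\qquad \sigma=\hat\sigma\sin(\omega t+\varphi),
\end{align*}
with $\hat x,\hat\sigma,\omega>0$, that satisfy the loop equations when $\sign(\sigma)$ is replaced by its first harmonic $\frac4\pi\sin(\omega t+\varphi)$. This is the describing function analysis of~\cite{noether2026}, written with phasors. Equation~\eqref{eq:loop} becomes
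\begin{align*}
  \Bigl(\frac{4K}{\pi}+\ii\omega\hat\sigma\Bigr)\ee^{\ii\varphi}
  =l\hat x\,\tau\omega^2(2+\ii\tau\omega).
\end{align*}
In terms of the positive quantities
\begin{align*}
  A=\frac{2K\tau}{\pi},\quad w=\tau\omega,\quad
  p=\frac{\hat\sigma}{A},\quad q=\frac{l\hat x}{A},
\end{align*}
this is the balance equation
\begin{align}
  (2+\ii wp)\,\ee^{\ii\varphi}=q w^2\,(2+\ii w). \label{eq:balance}
\end{align}
We mark the amplitudes for the SSM and the DSM by the indices S and D. The task is to choose $f,g,h,l$ such that $\hat\sigma_\mathrm{D}<\hat\sigma_\mathrm{S}$ and $\hat x_\mathrm{D}<\hat x_\mathrm{S}$.

\section{Chattering Analysis for a Static Sliding Manifold}\label{sec:static}
For $\sigma=x$ we have $\varphi=0$ and $p=q$. The real part of~\eqref{eq:balance} gives $qw^2=1$, and the imaginary part then gives $p=1$. Hence $p=q=w=1$, and we recover the known values~\cite{perez2019,noether2026}
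\begin{align}
  \hat\sigma_\mathrm{S}=\hat x_\mathrm{S}=A. \label{eq:static}
\end{align}

\section{Dynamic Sliding Manifold}\label{sec:dynamic}
We choose
\begin{align}
  f=-a,\quad g=a-b,\quad h=-l,\qquad 0<b<a. \label{eq:choice}
\end{align}
The limit studied in~\cite{noether2026} is $b\to0$ with $l=1$. By~\eqref{eq:manifold},
\begin{align}
  \dot\sigma+a\sigma=l\,(\dot x+bx), \label{eq:lead}
\end{align}
so $\sigma$ is obtained from $x$ by a lead filter.

\subsection{Stability Constraints}
The choice \eqref{eq:choice} meets the three requirements of~\cite{noether2026} for every $\tau>0$. The filter pole $f=-a$ is negative, and so is the pole $f-gh/l=-b$ of the sliding motion. Finally, the characteristic polynomial of the linear part of the loop, without its factor $s$, is a multiple of $(s+a)(1+\tau s)^2-(a-b)$. This is Hurwitz, because $|(s+a)(1+\tau s)^2|\ge a>a-b$ in the closed right half-plane.

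\subsection{Chattering Analysis}
The HB equations for the DSM are \eqref{eq:balance} and the phasor form of \eqref{eq:lead},
\begin{align}
  \frac pq\,\ee^{\ii\varphi}=\frac{b+\ii\omega}{a+\ii\omega}. \label{eq:filter}
\end{align}

\begin{theorem}\label{thm:sigma}
For the system \eqref{eq:plant}--\eqref{eq:control} with the DSM \eqref{eq:choice} and any $\tau>0$, the HB equations have exactly one solution (with $\varphi$ taken modulo $2\pi$), and $\hat\sigma_\mathrm{D}<\hat\sigma_\mathrm{S}$.
\end{theorem}
\begin{proof}
Since $0<b<a$, \eqref{eq:filter} gives $0<\varphi<\pi/2$. Comparing arguments in \eqref{eq:balance}, we get
\begin{align}
  \arctan(wp/2)+\varphi=\arctan(w/2). \label{eq:argument}
\end{align}
Thus $p<1$, which is the claimed inequality.

For existence and uniqueness, put $\beta=b\tau$ and $\gamma=(a-b)\tau$. Eliminating $q$ and $\varphi$ from \eqref{eq:balance} by \eqref{eq:filter} leaves
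\begin{align}
  \frac{2}{pw^2}+\frac{\ii}{w}
  =2+\ii w+\gamma\,\frac{2\beta+w^2-\ii w(2-\beta)}{\beta^2+w^2}. \label{eq:reduced}
\end{align}
The imaginary part, multiplied by $(\beta^2+w^2)/w$, reads
\begin{align}
  w^2-\frac{\beta^2}{w^2}=1-\beta^2+\gamma\,(2-\beta). \label{eq:frequency}
\end{align}
The left side increases strictly from $-\infty$ to $\infty$ on $w>0$, so there is exactly one root. The real part of \eqref{eq:reduced} then determines $p>0$, and \eqref{eq:filter} determines $q$ and $\varphi$.
\end{proof}

The state needs a separate argument, because $\hat x_\mathrm{D}>\hat\sigma_\mathrm{D}$ when $l=1$. It comes from the modulus of the same equation.

\begin{theorem}\label{thm:state}
In the setting of Theorem~\ref{thm:sigma}, we have $\hat x_\mathrm{D}<\hat x_\mathrm{S}$ in each of the following cases:
\begin{enumerate}
  \item[(i)] $l=1$ and $0<\tau\le2/b$;
  \item[(ii)] $l=a/b$ and $\tau>0$ is arbitrary.
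\end{enumerate}
\end{theorem}
\begin{proof}
(i) The left side of \eqref{eq:frequency} is increasing and equals $1-\beta^2$ at $w=1$. So $\beta\le2$ implies $w\ge1$. Comparing moduli in \eqref{eq:balance} and using $p<1$, we obtain
\begin{align*}
  \frac{\hat x_\mathrm{D}}{\hat x_\mathrm{S}}=q\le qw^2=\frac{|2+\ii wp|}{|2+\ii w|}<1.
\end{align*}

(ii) By \eqref{eq:filter}, $p/q>b/a=1/l$. Hence $\hat x_\mathrm{D}/\hat x_\mathrm{S}=q/l<p<1$.
\end{proof}

\begin{remark}
Theorems~\ref{thm:sigma} and~\ref{thm:state} contain Theorems~1 and~2 of~\cite{noether2026}. Case (i) covers the design used there, namely $l=1$, $h=-1$, any $f<0$, and $g$ close to $-f$. It shows that $0<g<-f$ and $-f-g\le2/\tau$ suffice, so one design serves all $\tau$ below any prescribed bound. Case (ii) needs no knowledge of $\tau$ at all. It keeps the same reaching law, but the switching term in \eqref{eq:control} then has the smaller size $K/l$.
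\end{remark}

\begin{remark}
For $l=1$, some bound on $\tau$ is unavoidable: no fixed DSM with stable filter and stable sliding motion lowers both amplitudes for all $\tau>0$. Indeed, such a DSM satisfies \eqref{eq:lead} with $a=-f>0$ and $b=gh-f>0$. If $a\le b$, then $-\pi/2<\varphi\le0$, and \eqref{eq:argument} gives $p\ge1$. If $a>b$, let $\tau\to\infty$. Then $w<1$ as soon as $\beta>2$, by \eqref{eq:frequency}. The imaginary and real parts of \eqref{eq:reduced} therefore give $w^2\to b/a$ and $p\to1$. Since $\omega\to0$, \eqref{eq:filter} yields $q\to a/b>1$.
\end{remark}

\section{Example}\label{sec:example}
The example in~\cite{noether2026} has $K=l=1$, $h=-1$, $f=-40$ and $g=39.6$, that is, $a=40$ and $b=0.4$. For this design, Theorem~\ref{thm:sigma} applies to every $\tau>0$ and Theorem~\ref{thm:state} to every $\tau\le5\,\mathrm{s}$. Table~\ref{tab:example} lists the amplitudes obtained from \eqref{eq:static}, \eqref{eq:filter} and \eqref{eq:reduced}, next to the simulation results reported in~\cite{noether2026}.

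\begin{table}[h]
  \centering
  \caption{HB amplitudes and the simulated amplitudes of~\cite{noether2026}}
  \begin{tabular}{|c|c|c|c|c|}
    \hline
    Manifold, $\tau$ & $\hat\sigma$ HB & $\hat\sigma$ sim. & $\hat x$ HB & $\hat x$ sim.\\
    \hline\hline
    SSM, $0.01\,\mathrm{s}$ & $0.0064$ & $0.0068$ & $0.0064$ & $0.0068$\\
    DSM, $0.01\,\mathrm{s}$ & $0.0030$ & $0.0029$ & $0.0031$ & $0.0032$\\
    \hline
    SSM, $0.1\,\mathrm{s}$ & $0.0637$ & $0.0660$ & $0.0637$ & $0.0660$\\
    DSM, $0.1\,\mathrm{s}$ & $0.0024$ & $0.0025$ & $0.0041$ & $0.0035$\\
    \hline
  \end{tabular}
  \label{tab:example}
\end{table}

As a further check, setting $\beta=0$ in \eqref{eq:reduced} gives $w^2=1+2\gamma$ and $p=2/(2\gamma^2+5\gamma+2)$. These are the limiting values found in~\cite{noether2026}, where $\gamma=-\tilde f$.

\section{Conclusion}\label{sec:conclusion}
For the integrator with a critically damped actuator, both amplitude comparisons of~\cite{noether2026} follow from the balance equation \eqref{eq:balance}. Its argument shows that phase lead lowers the HB amplitude of the sliding variable. Its modulus carries this over to the state at unchanged switching gain, provided the frequency does not drop, which is the condition $b\tau\le2$. The corresponding comparison for exact periodic solutions is not addressed here.

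\begin{thebibliography}{9}

\bibitem{shtessel2014}
Y.~Shtessel, C.~Edwards, L.~Fridman, and A.~Levant, \emph{Sliding Mode Control and Observation}. Birkh\"auser, 2014.

\bibitem{boiko2005}
I.~Boiko and L.~Fridman, ``Analysis of chattering in continuous sliding-mode controllers,'' \emph{IEEE Trans. Autom. Control}, vol.~50, no.~9, pp.~1442--1446, 2005.

\bibitem{gelb1968}
A.~Gelb and W.~E. Vander~Velde, \emph{Multiple-Input Describing Functions and Nonlinear System Design}. McGraw-Hill, 1968.

\bibitem{shtessel1996}
Y.~Shtessel and Y.-J. Lee, ``New approach to chattering analysis in systems with sliding modes,'' in \emph{Proc. 35th IEEE Conf. Decision and Control}, 1996, pp.~4014--4019.

\bibitem{perez2019}
U.~P\'erez-Ventura and L.~Fridman, ``When is it reasonable to implement the discontinuous sliding-mode controllers instead of the continuous ones? Frequency domain criteria,'' \emph{Int. J. Robust Nonlinear Control}, vol.~29, 2019.

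\bibitem{martinez2020}
C.~A. Mart\'inez-Fuentes, U.~P\'erez-Ventura, and L.~Fridman, ``Chattering analysis of Lipschitz continuous sliding-mode controllers,'' arXiv:2004.00819, 2020.

\bibitem{boiko2007}
I.~Boiko, ``Analysis of closed-loop performance and frequency-domain design of compensating filters for sliding mode control systems,'' \emph{IEEE Trans. Autom. Control}, vol.~52, 2007.

\bibitem{young1993}
K.~D. Young and \"U.~\"Ozg\"uner, ``Frequency shaping compensator design for sliding mode,'' \emph{Int. J. Control}, vol.~57, no.~5, pp.~1005--1019, 1993.

\bibitem{noether2026}
P.~N\"other, L.~Watermann, and J.~Reger, ``Chattering reduction for a second-order actuator via dynamic sliding manifolds,'' arXiv:2603.14990, 2026.

\end{thebibliography}

\end{document}
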